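# A Barrier for Elementary Estimators with Low-Order Proxies: Sparse Changes between Dense Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study elementary estimators of the sparse difference between two $p$-dimensional Gaussian precision matrices. These estimators compute a proxy matrix and threshold it once. Their known guarantees need sparse covariance matrices. We show that this need persists for every proxy whose entries are sums of arbitrary statistics of at most $D$ variables each.

Suppose each group has $n$ samples, $p\ge n^{1+\delta}$, and all covariance eigenvalues lie in $[1/2,3/2]$. Let the change have bounded Frobenius norm and at most $k=\lceil n^\gamma\rceil$ nonzero entries, for any fixed $\gamma\in(0,1)$. There is $c>0$ such that, for large $n$, any $D\le n^c$ and any non-random threshold, the worst-case mean squared Frobenius error is at least $c$. Iterative hard thresholding achieves $O(k\log p/n)$ on the same models. The range of $p$ is sharp up to $\delta$, since $D=O(\log n)$ achieves $O(k\log n/n)$ once $n\ge Cp$.

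Our class contains matrix inverses only through polynomial expansions. A separate argument shows that DIFFEE, with exact inverses and a covariance threshold above the noise level, is inconsistent even for one changed edge.

## 1 Introduction

Two networks can both be complicated and still differ in only a few places. Comparisons of brain connectivity or gene regulation often rest on this premise. We observe independent data matrices $\mathbf X_c,\mathbf X_d\in\mathbb R^{n\times p}$ with i.i.d. rows from $N_p(0,\Sigma_c)$ and $N_p(0,\Sigma_d)$. The target is the differential network of the two Gaussian graphical models (GGMs),
$$\Delta=\Omega_d-\Omega_c,\qquad \Omega_c=\Sigma_c^{-1},\quad\Omega_d=\Sigma_d^{-1}.\tag{1.1}$$

When $p\gg n$, estimating each precision matrix requires structure in each model. Direct methods aim to use only the sparsity of $\Delta$. They include constrained $\ell_1$ minimization [4], the D-trace loss [5] and density ratio estimation [6]. Cai and Zhang [7] obtained the Frobenius rate $\sqrt{k\log p/n}$ for $k$-sparse changes of bounded norm between well-conditioned, possibly dense models. All these methods are computed by iteration.

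Wang, Sekhon and Qi [1] asked whether an elementary estimator [2] can do as well, and proposed DIFFEE. Their motivation is that the individual networks may be dense. Their guarantee, however, assumes approximately sparse covariance matrices, and its proof estimates the two precision matrices separately. This leaves open whether a better proxy could use the sparsity of the change alone.

We give a negative answer for a broad class of proxies. Our contributions are:

- **A class of proxies:** We measure a proxy by its *order*, the number of variables entering any one summand. The summands are otherwise arbitrary. (Section 2.3)
- **Achievable rates:** Iterative hard thresholding is consistent once $n\gg k\log(np)$. A proxy of logarithmic order has a comparable rate once $n\ge Cp$. (Section 2.4)
- **Lower bound:** If $p\ge n^{1+\delta}$ and $k=\lceil n^\gamma\rceil$, no proxy of order $n^c$, thresholded at a non-random level, is uniformly consistent in mean squared Frobenius error. Here $c=c(\gamma,\delta)>0$. The same holds for sparse regression with an unknown Gaussian design. (Section 2.5)
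- **DIFFEE itself:** With exact inverses and a covariance threshold above the noise level, it fails on a single changed edge when $p\ge n$. (Section 3)

## 2 Method

Our question is the following: *can a proxy assembled from local statistics, and thresholded once, learn a sparse change between two dense GGMs?* We review elementary estimators, define the class, and then state the upper and lower bounds.

*Notations:* Variables are indexed by $0,\dots,p-1$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and largest-entry norms. For a set $E$ of entries, $A_E$ is the restriction of $A$ to $E$. In each group, $\widehat\Sigma=\mathbf X^T\mathbf X/n$.

### 2.1 Background: Elementary Estimators and Their Proxies

Given a proxy backward mapping $B$, an elementary estimator minimizes the entrywise $\ell_1$ norm subject to $\|\widehat\Delta-B\|_\infty\le\lambda$. The solution is the soft-thresholded matrix $S_\lambda(B)$. If $\Delta$ has $k$ nonzero entries, then [1, Theorem 2.1]
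$$\|B-\Delta\|_\infty\le\lambda\quad\Longrightarrow\quad\|S_\lambda(B)-\Delta\|_F\le4\sqrt k\,\lambda .\tag{2.1}$$
DIFFEE takes
$$B=[T_v(\widehat\Sigma_d)]^{-1}-[T_v(\widehat\Sigma_c)]^{-1},\tag{2.2}$$
where $T_v$ soft-thresholds entries at level $v$. Related proxies are used for one GGM [2] and for regression [3].

### 2.2 Previous Lower Bounds

**All estimators:** Gangrade, Nazer and Saligrama [8] give information-theoretic lower bounds for change detection. Such bounds cannot separate elementary from iterative estimators.

**Restricted estimators:** Zhang, Wainwright and Jordan [9] prove lower bounds for coordinate-separable M-estimators in regression. Wang, Leng and Dunson [10] characterize when screening rules that are linear in the response succeed.

**Low-degree statistics:** Our notion of order is the coordinate degree of Hopkins [11] and Kunisky [12], with a whole data column as one coordinate. Like Schramm and Wein [13], we use mean squared error. Low-degree methods are known to fail on some other tractable problems [14, 15, 16]. Our proof borrows symmetrization and Markov's polynomial inequality from the study of approximate degree [17, 18].

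### 2.3 Proposed Framework: Proxies of Order $D$

Let $\mathcal M(p,k)$ be the set of pairs $(\Sigma_c,\Sigma_d)$ satisfying two conditions.

**(C-Spectrum):** All eigenvalues of $\Sigma_c$ and $\Sigma_d$ lie in $[1/2,3/2]$.

**(C-Sparsity):** $\Delta$ has at most $k$ nonzero entries, and $\|\Delta\|_F\le6$.

We call $\widehat\Delta$ an *elementary estimator of order $D$* if there are a proxy $B$ and a non-random $\lambda\ge0$ with the following properties.

**(C-Order):** Each entry of $B$ is a sum
$$B_{ij}=\sum_{|A|\le D}f_{ij,A},\tag{2.3}$$
where $f_{ij,A}$ depends only on the columns of $\mathbf X_c$ and $\mathbf X_d$ indexed by $A$. Each summand is square integrable under every pair of nondegenerate centered Gaussian laws.

**(C-Thresh):** $|\widehat\Delta_{ij}-B_{ij}|\le\lambda$, and $\widehat\Delta_{ij}=0$ whenever $|B_{ij}|\le\lambda$.

The summands and $\lambda$ may depend on $n$, $p$ and $k$. Soft, hard and generalized thresholding [19] all satisfy (C-Thresh).

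Thresholded covariances and rank correlations have order 2. Sums preserve order, and orders add under multiplication. In particular, a matrix polynomial of degree $q$ in such pairwise statistics has order at most $q+1$. On a known, well-conditioned spectral range, a polynomial of degree $O(\log n)$ approximates the inverse to within $1/n$. The class also contains sums of statistics computed from regressions on small subsets.

### 2.4 Analysis of Achievable Rates

Two benchmarks set the scale. Both follow from standard arguments, and $C$ denotes an absolute constant. The first has the rate of [7] and uses the enlarged support of [20].

**Algorithm 1** (iterative hard thresholding)

1. Set $\Delta^0=0$.
2. For $\lceil C\log n\rceil$ steps, form $Z=\Delta^t-\frac45(\widehat\Sigma_c\Delta^t\widehat\Sigma_d-\widehat\Sigma_c+\widehat\Sigma_d)$. Let $\Delta^{t+1}$ keep the $65k$ entries of $Z$ of largest magnitude.
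3. Project the result onto the Frobenius ball of radius 6.

**Proposition 2.1.** *On $\mathcal M(p,k)$, Algorithm 1 satisfies $\mathbb E\|\widehat\Delta-\Delta\|_F^2\le Ck\log(np)/n$.*

**Proposition 2.2.** *If $n\ge Cp$, an elementary estimator of order $O(\log n)$ satisfies $\mathbb E\|\widehat\Delta-\Delta\|_F^2\le Ck\log n/n$ on $\mathcal M(p,k)$.*

*Proof.* Both are proved in Section A.2.4. □

### 2.5 Statistical Limits of Low-Order Elementary Estimators

We bound a risk that counts the error on only $k$ entries:
$$\mathcal R(\widehat\Delta)=\sup_{\mathcal M(p,k)}\ \max_{|E|\le k}\ \Big(\mathbb E\|(\widehat\Delta-\Delta)_E\|_F^2\Big)^{1/2}.$$
It is at most the root mean squared Frobenius risk.

**Theorem 2.3.** *For each $\delta\in(0,1]$ there is $C=C(\delta)$ such that the following holds. Let $p\ge n^{1+\delta}$, $2\le k\le n$, $D\ge2$ and $L=\log n/\log k$. If*
$$k\ge(D+\log n)^{C\log(2L)},\tag{2.4}$$
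*then every elementary estimator of order $D$ satisfies*
$$\mathcal R(\widehat\Delta)\ge\frac1C\Big(\frac{\log k}{\log n}\Big)^{6}.\tag{2.5}$$

*Proof.* See Sections A.1 to A.2.2. □

**Corollary 2.4.** *Fix $\delta\in(0,1]$ and $\gamma\in(0,1)$. Let $p\ge n^{1+\delta}$ and $k=\lceil n^\gamma\rceil$. There is $c=c(\gamma,\delta)>0$ such that the following hold for large $n$.*

1. *Every elementary estimator of order $D\le n^c$ has $\sup_{\mathcal M(p,k)}\mathbb E\|\widehat\Delta-\Delta\|_F^2\ge c$.*
2. *If $D=n^{o(1)}$, then $\sup_{\mathcal M(p,k)}\max_{ij}\mathbb E(\widehat\Delta_{ij}-\Delta_{ij})^2\ge n^{-o(1)}$.*
3. *Statement 1 also holds for the coefficient vector in the regression of variable 0 on the others, estimated from one sample of size $n$. Here the joint covariance satisfies (C-Spectrum) and at most $k$ coefficients are nonzero.*

*Proof.* See Section A.2.3. □

For example, take $p=n^{1.01}$ and $k\approx n^{0.01}$. Algorithm 1 has squared error $O(n^{-0.99}\log n)$. Every low-order elementary estimator is, in the worst case, within a constant factor of the estimator that outputs zero.

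In every model used in the proof, all changed edges meet one hub. The argument has three steps.

**(1) Reduction to a path:** On a sparse layered random graph, the mean of a stable low-order proxy is determined by its response to a single path.

**(2) Weakening the path:** Edges of weight $x$ can cancel twice as many edges of weight $-x/2$. The change then stays sparse even when a large network lies behind them. Stability on such models forces the response to scale with each edge weight.

**(3) Reaching the noise level:** Once several consecutive edges are too weak to see, any appreciable response creates a large variance. The response to the original path must therefore be negligible too.

## 3 Example: DIFFEE with Exact Inverses

The proxy (2.2) need not satisfy (C-Order), so we treat it directly. Its failure also comes from a cancellation that thresholding destroys.

**Proposition 3.1.** *There are absolute constants $C,c>0$ such that the following holds. Let $C\log p\le n\le p$, and let $v\ge C\sqrt{\log p/n}$ and $\lambda\ge0$ be non-random. For some pair in $\mathcal M(p,2)$, with probability at least $1-1/p$, DIFFEE is either undefined or has $\|\widehat\Delta-\Delta\|_\infty\ge c$.*

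*Proof.* See Section A.2.5. □

## 4 Conclusion

For dense, well-conditioned GGMs with $n^\gamma$ changes, thresholding a low-order proxy requires $p^{1-o(1)}$ samples for uniform consistency. At about that sample size one can already invert the sample covariance matrices.

The theorem concerns mean squared error within the class of Section 2.3. It is not a bound on running time. It does not cover general formulas with exact inverses, data-driven $\lambda$, clipped outputs, or guarantees that hold only in probability. Nor does it cover thresholding of aggregated statistics at intermediate stages, which is how Algorithm 1 escapes it.

## A Appendix of Method

### A.1 Elementary Estimators as Functions of Weighted Graphs

**Parameters:** By enlarging $C$, we may assume $D\ge\log n$. Let $J$ be the largest power of 16 not exceeding $k^{\delta/20}$. Let $H$ be the power of two with $\sqrt n\le H<2\sqrt n$. Put
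$$a=\tfrac1{32},\qquad\omega=a/J^2,\qquad m_t=\min\{H,\,J^{1/2+2^{t-2}}\}\quad(t\ge1).$$
Let $r_1$ be the first index with $m_{r_1}=H$. Set $r_0=\lceil12/\delta\rceil$ and $r=r_0+r_1$.

For large $C$, condition (2.4) makes $k$ and $n$ large, so $J\ge k^{\delta/40}$. Since $J^{2^{r_1-3}}<H$, we have
$$2^{r_1}\le320L/\delta,\qquad m_1=J,\qquad J^{1/4}m_{t+1}\le m_t^2,\qquad\prod_{t\le r}m_t\le H^{r_0+5}.\tag{A.1}$$
For the last bound, the terms with $t<r_1$ have product at most $J^{2^{r_1-1}}\le H^4$. It also follows that $r=O_\delta(\log 2L)$. Hence
$$J\ge D^{C'r},\tag{A.2}$$
where $C'$ is as large as we wish. Constants hidden in $D^{O(r)}$ will be absolute.

Assume, for a contradiction, that
$$\epsilon:=\mathcal R(\widehat\Delta)\le\tfrac12\,64^{-r-2},\qquad\text{and put}\quad M=5+\lambda J^{3/2}.\tag{A.3}$$

**Graphs:** A *graph* is a symmetric $p\times p$ matrix $W$ with zero diagonal, $\|W\|_\infty\le\omega$, and at most $n^2$ non-isolated vertices. Deleting a vertex means setting its row and column to zero. Vertex 0 is the *hub*.

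Call $W$ *admissible* if $\|W\|\le1/2$ and $(I-W)^{-1}e_0$ has at most $k/2$ nonzero entries. With $F=\mathrm{diag}(-1,1,\dots,1)$, set $\Sigma_d=I-W$ and $\Sigma_c=F\Sigma_dF$. The only nonzero entries of $\Delta$ are then
$$\Delta_{0i}=\Delta_{i0}=2[(I-W)^{-1}]_{0i},\qquad i\ne0.\tag{A.4}$$
For admissible $W$, this row has norm at most 4, and the pair lies in $\mathcal M(p,k)$.

**Symmetrization:** Let $\Gamma$ be a uniformly random signed permutation of the variables $1,\dots,p-1$, acting on both samples. This action preserves admissibility. Define the vector statistic
$$f(\mathbf X)=\mathbb E_\Gamma\big[\Gamma^TB_{0\cdot}(\Gamma\mathbf X)\big],$$
and let $\Phi_i(W)$ be the mean of $f_i$ under $W$, for $i\ne0$.

We compute this mean summand by summand in (2.3). A summand involves only $I-W_{AA}$, which is positive definite because $D\omega\le1/2$. Thus $\Phi_i(W)$ is defined for every graph, admissible or not.

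**Lemma A.1.**

1. *$\Phi$ is equivariant under signed permutations. In particular, $\Phi_i(W)=0$ if $i$ is not connected to the hub.*
2. *As a function of the indicators of which vertices are retained, $\Phi_i$ is a multilinear polynomial of degree at most $D$.*
3. *If $W$ is admissible and $E$ is a set of at most $J^3$ non-hub vertices, then $\sum_{i\in E}\mathbb E_Wf_i^2\le M^2$.*
4. *Every graph satisfies $|\Phi_i(W)|\le(3n^2)^DM$.*

*Proof.* Equivariance holds by construction. Flipping all signs in a component that avoids the hub preserves $W$ and negates $\Phi_i$ on that component. This proves 1.

Each summand depends on at most $D$ indicators, which proves 2.

For 3, on any $J^3$ entries of the hub row the $L^2$ norm of $B$ is at most $4+\epsilon+\lambda J^{3/2}$. Now average over $\Gamma$.

For 4, the coefficient of a set $A$ in the polynomial of part 2 is an alternating sum of $2^{|A|}$ values. These are taken at graphs on at most $D$ vertices, which are admissible. By part 3, $|\Phi_i|\le M\sum_{q\le D}\binom{n^2}{q}2^q$. □

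**The layered graph:** Take disjoint layers $V_1,\dots,V_{r+2}$ of $J^4$ vertices each. Join the hub to all of $V_1$. Join each pair of vertices in consecutive layers independently with probability $J^{-2}$. All edges have weight $\omega$. Call this random graph $G$.

A *route* of length $\ell\le r$ is a sequence $\pi=(i_0,\dots,i_\ell)$ of distinct vertices, with $i_0\in V_{r+2}$ and consecutive vertices in adjacent layers. A route never meets $V_1$. Its *host* is $G$ with the vertices of $\pi$ deleted.

**Chains:** Fix a route $\pi$ and a *profile* $\mu=(\mu_1,\dots,\mu_\ell)$ with all $\mu_t\ge J$. Extend the host as follows.

- Add classes $A_0,\dots,A_\ell$ of unused vertices, of sizes $j_0,\dots,j_\ell$.
- Join $A_{t-1}$ completely to $A_t$ with weight $a/(J\mu_t)$. This is *link $t$*.
- Select each host vertex in the layers adjacent to that of $i_\ell$ independently with probability $s/J^2$. Join all of $A_\ell$ to the selected vertices with weight $\omega$.

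For the resulting graph $W$, define
$$P_{\pi,\mu}(j_0,\dots,j_\ell,s)=\mathbb E\sum_{i\in A_0}\Phi_i(W),$$
where the expectation is over the host and the selection.

This is a polynomial of degree at most $D$ in each variable. Indeed, a multilinear polynomial of degree $D$ that is symmetric within classes is a polynomial of total degree at most $D$ in the class sizes. Also, each summand involves at most $D$ selection variables. By Lemma A.1, $P_{\pi,\mu}$ vanishes whenever one of its variables does.

Write $[P]$ for the coefficient of $j_0\cdots j_\ell s$ in $P$. We work on the box
$$\mathcal Q=\{0,\dots,J\}^{\ell+1}\times[0,\sqrt J].$$

**Cut chains:** To *cut* link $t$, give $A_t$ size $3j_t$. At $2j_t$ of its vertices, multiply the weights of link $t$ by $-1/2$. Call the resulting polynomial $P^{\rm cut}_{\pi,\mu}$. If $\mu'$ is $\mu$ with $\mu_t$ doubled, then
$$[P^{\rm cut}_{\pi,\mu}]=[P_{\pi,\mu}]-2[P_{\pi,\mu'}].\tag{A.5}$$

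To see this, first give the two parts of $A_t$ separate sizes $j'$ and $j''$. At $j''=0$ the polynomial is $P_{\pi,\mu}$. At $j'=0$ it is $-P_{\pi,\mu'}$, by flipping the signs of $A_0,\dots,A_{t-1}$. Substitute $(j',j'')=(j_t,2j_t)$ and take the part linear in $j_t$. The substitution preserves the degree bound.

### A.2 Appendix: Proof

#### A.2.1 Useful lemmas

We use Markov's inequality: a polynomial of degree at most $D$ on an interval of length $\Lambda$ satisfies $\max|P'|\le(2D^2/\Lambda)\max|P|$.

**Lemma A.2.** *Let $\ell\le r$. Suppose $P(j_0,\dots,j_\ell,s)$ has degree at most $D$ in each variable and $|P|\le K$ on $\mathcal Q$. Then*
$$|[P]|\le D^{O(r)}KJ^{-\ell-3/2}.$$
*If $P$ also vanishes whenever a variable does, the absolute values of its other coefficients sum to at most $D^{O(r)}KJ^{-\ell-2}$.*

*Proof.* In one variable, Markov's inequality gives $\max_{[0,J]}|P|\le\max_{\{0,\dots,J\}}|P|+(D^2/J)\max_{[0,J]}|P|$. Applying this to each $j_t$ shows that $|P|\le2^{\ell+1}K$ on the real box.

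By repeated differentiation, the coefficient of $s^\beta\prod_t j_t^{\alpha_t}$ has absolute value at most
$$2^{\ell+1}K\,(2D^2/\sqrt J)^\beta\prod_t(2D^2/J)^{\alpha_t}.$$
This proves the first claim. Under the vanishing assumption, all exponents are at least 1. Summing over the other monomials multiplies the bound by at most $(1-2D^2/\sqrt J)^{-\ell-2}-1=O(rD^2/\sqrt J)$. □

The next lemma packs many chains into one admissible graph.

**Lemma A.3.** *The following bounds hold on $\mathcal Q$.*

1. *For a route of length $\ell\le r$ and $\mu=(J,\dots,J)$,*
$$|P_{\pi,\mu}|\le D^{O(r)}MJ^{-\ell-1/2}.$$
2. *Let $\ell=r$, $2\le t\le r$ and $\mu=(m_1,\dots,m_{t-1},\mu_t,J,\dots,J)$, where $\mu_t\in[J,m_t]$ is a power of two. If link $t$ is cut, then*
$$|P^{\rm cut}_{\pi,\mu}|\le D^{O(r)}MJ^{-3/4}\Big/\prod_u\mu_u .$$

*Proof.* Fix a point of $\mathcal Q$. We may assume all $j_u\ge1$.

*Construction.* Put $b_u=\mu_u$ for $1\le u\le\ell$, and $b_{\ell+1}=J$. In case 2, replace $b_t$ by $J^{1/4}\mu_t$. These numbers are powers of two, with $b_1=J$ and, by (A.1), $b_{u+1}\le b_u^2$.

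Build an auxiliary network with levels $0,\dots,\ell$, where level $u$ has $b_{u+1}^2$ *nodes*. Between levels $u-1$ and $u$, place $b_{u+1}$ disjoint complete bipartite blocks. Each block has $b_u^2/b_{u+1}$ nodes at level $u-1$ and $b_{u+1}$ nodes at level $u$. This bipartite graph has norm $b_u$. The number of paths with one node at each level is
$$b_{\ell+1}^2\prod_{u=1}^\ell\frac{b_u^2}{b_{u+1}}=J\prod_{u=1}^{\ell+1}b_u.\tag{A.6}$$

Replace each node at level $u$ by a copy of $A_u$, and each network edge by a copy of the corresponding link. Attach each of the $J^2$ nodes at level $\ell$ to one common host, using independent selections. The resulting graph uses at most $nJ^2\le p$ vertices. Between any two levels whose link is not cut, its weight matrix has norm at most $\sqrt3\,a$.

*The cut link.* In case 2, we choose the positions of the negative weights. A block has $N=b_t^2/J\ge J$ nodes at level $t-1$. Give each such node a vector with $j_t$ entries equal to 1 and $2j_t$ entries equal to $-1/2$. The node uses this pattern toward each of its $J$ neighbors at level $t$.

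For independent uniformly random patterns $v,v'$,
$$\mathbb E\langle v,v'\rangle^2=\frac{(3j_t/2)^2}{3j_t-1}\le2J.$$
Let $Y$ be the matrix whose rows are the $N$ patterns. Bounding the off-diagonal part of $YY^T$ by its Frobenius norm, we can choose the patterns so that
$$\|Y\|^2\le\tfrac32J+N\sqrt{2J}\le3N\sqrt J.$$
Use this choice in every block. The squared norm of the cut link is then at most
$$\Big(\frac a{J\mu_t}\Big)^2\cdot3N\sqrt J\cdot J\cdot J=3a^2.$$

*The spectral condition.* We use the Chernoff bound $\Pr(X\ge2x)\le e^{-x/3}$, valid for a binomial $X$ with mean at most $x$. Outside an event of probability at most $J^6e^{-\sqrt J/3}$, all of the following hold:

- Each non-hub host vertex has at most $2J^2$ neighbors in each adjacent layer.
- Each node at level $\ell$ selects at most $4J^{5/2}$ vertices.
- Each host vertex is selected by at most $2\sqrt J$ nodes.

A bipartite adjacency matrix has norm at most the geometric mean of its two maximum degrees. A layered graph has norm at most twice the largest norm between consecutive layers. The host and the added levels therefore each have norm at most $4a$. The attachments have norm at most $\omega(4J^{5/2}\cdot6J^{3/2})^{1/2}\le5a$. Thus $\|W\|\le13a<1/2$.

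*The sparsity condition.* In case 1, the whole graph has at most $J^5/2\le k/2$ vertices.

In case 2, consider the vectors that are supported on the host and on levels $t,\dots,r$, and are constant within each node at level $t$. This space is invariant under $W$, because every pattern sums to zero. It contains $e_0$, so it contains $(I-W)^{-1}e_0$. Its support has size at most
$$1+(r+2)J^4+3(r+1)J^3\le k/2.$$

Both arguments remain valid after any nodes are deleted. Hence all these graphs are admissible outside the exceptional event. By Lemma A.1(4) and (A.2), that event contributes at most
$$J^3(3n^2)^DM\cdot J^6e^{-\sqrt J/3}\le Mn^{-2r}\tag{A.7}$$
to the expectation of any sum of $J^3$ values $\Phi_i$.

*Extracting one chain.* Retain each node independently with probability $y$. Let $h(y)$ be the expected sum of $\Phi_i$ over the vertices at level 0, of which there are at most $J^3$. By Lemma A.1 and (A.7), $h$ is a polynomial of degree at most $D$, and $|h|\le2MJ^{3/2}$ on $[0,1]$.

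The sum vanishes unless the retained nodes connect level 0 to level $\ell$. The smallest such sets are the paths counted in (A.6). Each of them contributes the chain polynomial $P$ that we are bounding. So the coefficient of $y^{\ell+1}$ in $h$ is $P\cdot J\prod_ub_u$. Markov's inequality gives
$$|P|\le2(2D^2)^{\ell+1}M\sqrt J\Big/\prod_{u=1}^{\ell+1}b_u.$$
Substituting the $b_u$ proves both claims. □

The last lemma is where the sample size enters. It uses Efron–Stein orthogonality, as in [12].

**Lemma A.4.** *For a route of length $r$ and the profile $m=(m_1,\dots,m_r)$, we have $|P_{\pi,m}|\le MJ^{-3/4}/\prod_tm_t$ on $\mathcal Q$.*

*Proof.* Assume all $j_t\ge1$. Fix a host and a selection satisfying the degree bounds in the preceding proof. The chain and all its induced subgraphs are then admissible. Let $\theta=\sum_{i\in A_0}\Phi_i$ for this chain.

Call the $r_0$ classes $A_{r_1},\dots,A_{r-1}$ *weak*. Every edge at a weak class has weight $a/(JH)$. For each weak class, reserve $q=\lceil64n^{1+\delta/2}\rceil$ possible locations among the unused variables. All these locations can be disjoint, because $r_0qJ+J^5\le p$.

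For $z\in\{1,\dots,q\}^{r_0}$ and a set $U$ of weak classes, place the classes in $U$ at the locations given by $z$. Delete the other weak classes. Let $\mathcal L_{z,U}$ be the likelihood ratio of this model to the model with no weak classes. Write $\mathbb E_0$ for expectation under the latter, and set
$$\Psi_z=\sum_U(-1)^{r_0-|U|}\mathcal L_{z,U}.$$

Under $\mathbb E_0$, the columns at the reserved locations are independent noise. Integrating out the location of class $t$ turns $\mathcal L_{z,U}$ into $\mathcal L_{z,U\setminus\{t\}}$, and so turns $\Psi_z$ into zero. If $z'_t\ne z_t$, then $\Psi_{z'}$ does not depend on that location. The $\Psi_z$ are therefore orthogonal.

For one observation, the likelihood ratio of $N(0,\Sigma)$ to $N(0,\Sigma_0)$ has second moment $\det(I-K^2)^{-1/2}$, where $K=\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}$ and $\|K\|<1$. Here
$$\|K\|_F^2\le8(r_0+1)a^2/H^2\le r_0/(64n).$$
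With $2n$ observations, $\mathbb E_0\mathcal L_{z,U}^2\le e^{r_0/32}$. Hence $\mathbb E_0\Psi_z^2\le16^{r_0}$.

Let $\xi=\sum_{i\in A_0}f_i$. Deleting any weak class disconnects $A_0$ from the hub, so $\mathbb E_0[\xi\Psi_z]=\theta$ for every $z$. Also $\mathbb E_0\xi^2\le JM^2$. Bessel's inequality gives $|\theta|\le\sqrt JM\,4^{r_0}q^{-r_0/2}$. By (A.1),
$$|\theta|\prod_tm_t\le32\sqrt JM\,n^{5/2-\delta r_0/4}\le32\sqrt JM\,n^{-1/2}.$$
Now average over the host and the selection, and add (A.7). The claim follows from $J\le n^{1/20}$ and $\prod_tm_t\le n^r$. □

#### A.2.2 Proof of Theorem 2.3

**Step 1: Long chains have negligible response.** Fix a route $\pi$ of length $r$, and define
$$g(\mu)=J^{r+2}\Big(\prod_t\mu_t\Big)[P_{\pi,\mu}].$$
Start from $\mu=(J,\dots,J)$. For $t=2,\dots,r$ in turn, double $\mu_t$ until it equals $m_t$. This takes at most $r\log_2H$ steps.

By (A.5), Lemma A.3(2) and Lemma A.2, each step changes $g$ by at most $D^{O(r)}MJ^{-1/4}$. By Lemmas A.4 and A.2, the final value $|g(m)|$ obeys the same bound. Since $\log n\le D$,
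$$J^{2r+2}\,\big|[P_{\pi,(J,\dots,J)}]\big|\le D^{O(r)}MJ^{-1/4}.\tag{A.8}$$

**Step 2: The layered graph has negligible response.** For a route of length $\ell$, put
$$\varphi_\pi(s)=P_{\pi,(J,\dots,J)}(1,\dots,1,s).$$
By Lemma A.3(1) and the second part of Lemma A.2, both $\varphi_\pi(1)$ and $\varphi_\pi'(0)$ lie within $D^{O(r)}MJ^{-2\ell-5/2}$ of $[P_{\pi,(J,\dots,J)}]$.

Let $\ell<r$. The derivative at $s=0$ counts the selections that consist of one vertex $i$. That vertex has its own independent edges into the rest of the host, each present with probability $J^{-2}$. The resulting graph is distributed, up to relabeling, as the chain of the extended route $(\pi,i)$ at $s=1$. Therefore
$$\varphi_\pi'(0)=J^{-2}\sum_i\varphi_{(\pi,i)}(1),$$
and the sum has at most $2J^4$ terms.

Let $u_\ell=J^{2\ell+2}\max_\pi|\varphi_\pi(1)|$, with the maximum over routes of length $\ell$. Then
$$u_\ell\le2u_{\ell+1}+D^{O(r)}MJ^{-1/2},$$
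and (A.8) gives $u_r\le D^{O(r)}MJ^{-1/4}$. For the route $(i)$ of length zero, $\varphi_{(i)}(1)=\mathbb E\Phi_i(G)$. We conclude that
$$|\mathbb E\Phi_i(G)|\le D^{O(r)}J^{-1/4}\,M/J^2\qquad(i\in V_{r+2}).\tag{A.9}$$

**Step 3: An accurate estimator must respond.** By Chernoff bounds, outside an event of probability at most $J^6e^{-\sqrt J/3}$, each non-hub vertex of $G$ has between $J^2/2$ and $2J^2$ neighbors in each adjacent layer. Fix such a $G$. It is admissible.

Its weights are nonnegative, so (A.4) gives, for $i\in V_{r+2}$,
$$\Delta_{0i}\ge2(G^{r+2})_{0i}\ge2\omega(a/2)^{r+1}=4\cdot64^{-r-2}J^{-2}=:\tau.$$
Draw $i$ uniformly from $V_{r+2}$, and draw $\Gamma$ as before. Define
$$\tilde B=(\Gamma^TB_{0\cdot}(\Gamma\mathbf X))_i,\qquad\tilde\Delta=(\Gamma^T\widehat\Delta_{0\cdot}(\Gamma\mathbf X))_i,\qquad e=|\tilde\Delta-\Delta_{0i}|.$$
Since $J^4\le k$, assumption (A.3) gives $\mathbb Ee^2\le\epsilon^2/J^4\le\tau^2/64$.

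If $e\le\tau/2$, then $\tilde\Delta\ge\tau/2$. By (C-Thresh), $\tilde B>\lambda$ and $\tilde B\ge\tau/2-\lambda$. Hence $\tilde B\ge(\lambda+\tau)/5$. If $e>\tau/2$, then $\tilde B\ge-\lambda-e\ge-4(\lambda+\tau)e^2/\tau^2$. In both cases,
$$\tilde B\ge(\lambda+\tau)\big(\tfrac15-5e^2/\tau^2\big).$$
So the average of $\Phi_i(G)$ over $V_{r+2}$ is at least $(\lambda+\tau)/10$.

Now average over $G$, using (A.7) on the exceptional event. Comparing with (A.9), and using $M/J^2\le2\cdot64^{r+2}(\lambda+\tau)$, we obtain
$$\frac{\lambda+\tau}{20}\le D^{O(r)}J^{-1/4}(\lambda+\tau).$$
This contradicts (A.2). Therefore $\epsilon>\frac12\,2^{-6(r_1+r_0+2)}$. The bound $2^{r_1}\le320L/\delta$ gives (2.5). □

#### A.2.3 Proof of Corollary 2.4

Here $L\le1/\gamma$. So (2.4) holds for $D\le n^c$ when $c$ is small and $n$ is large. This proves statement 1.

For statement 2, apply the theorem to the subclass with $k'=\lceil n^{\gamma'}\rceil$, for any fixed $0<\gamma'\le\gamma$. Some entry has mean squared error at least $c(\gamma',\delta)/k'$. The exponent $\gamma'$ is arbitrarily small.

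For statement 3, let $\beta$ be the regression vector in group $d$. For an admissible graph,
$$-2\beta_i=\Delta_{0i}/(\Omega_d)_{00},\qquad 1\le(\Omega_d)_{00}\le2.$$
Thus $-2\beta$ is sparse, equivariant and of norm at most 4. In Step 3, its entries on $V_{r+2}$ are at least $\tau/2$. These are the only properties of the target used in the proof. The proof therefore applies to $-2\widehat\beta$, with $\tau$ and the bound in (A.3) halved. □

#### A.2.4 Proof of Propositions 2.1 and 2.2

We use the Gaussian covariance bound [21]. For a fixed set $A$ of variables and $|A|+x\le n$, with probability at least $1-2e^{-x}$,
$$\|(\widehat\Sigma-\Sigma)_{AA}\|\le C\|\Sigma\|\sqrt{(|A|+x)/n}.\tag{A.10}$$

**Proposition 2.1.** Put $\eta=\sqrt{k\log(np)/n}$. Because of the final projection, we may assume that $\eta$ is below a small constant. With probability at least $1-1/n$, both groups satisfy $\|\widehat\Sigma-\Sigma\|_\infty\le C\eta/\sqrt k$, and $\|(\widehat\Sigma-\Sigma)_{AA}\|\le C\eta$ for all $|A|\le262k$.

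Let $E$ be the union of the kept positions and the support of $\Delta$. We have $\Sigma_c\Delta\Sigma_d=\Sigma_c-\Sigma_d$. The map $U\mapsto U-\frac45\Sigma_cU\Sigma_d$ has Frobenius operator norm at most $4/5$. Writing $e_t=\|\Delta^t-\Delta\|_F$, we get
$$\|(Z-\Delta)_E\|_F\le\tfrac45e_t+C\eta(1+e_t).$$
At most $k$ entries of $Z_E$ are discarded. Each is no larger than any of the at least $64k$ kept entries outside the support of $\Delta$. Hence $\|Z_E-\Delta^{t+1}\|_F\le\frac18\|(Z-\Delta)_E\|_F$, and
$$e_{t+1}\le(0.9+C\eta)e_t+C\eta.$$
After $O(\log n)$ steps, $e_t\le C\eta$. Projection does not increase the error. On the exceptional event it bounds the error by 12. □

**Proposition 2.2.** Let $Q(A)=\sum_{q\le C_1\log n}(I-A)^q$ for a large constant $C_1$. Take
$$B=\tfrac{n-p+1}{n}\big(Q(\widehat\Sigma_d)-Q(\widehat\Sigma_c)\big),\qquad\lambda=C\sqrt{\log n/n},\qquad\widehat\Delta=S_\lambda(B).$$
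This proxy has order $O(\log n)$. By (A.10), both groups satisfy $\|I-\widehat\Sigma\|\le3/4$ except with probability $O(e^{-cn})$. On this event, $\|Q(\widehat\Sigma)-\widehat\Sigma^{-1}\|\le1/n$ and $\|B\|\le8$.

For fixed $u\neq0$, the ratio $n\,u^T\Omega u/u^T\widehat\Sigma^{-1}u$ has law $\chi^2_{n-p+1}$ [22]. Apply this to the vectors $e_i$ and $e_i\pm e_j$. Chi-squared concentration gives $\|B-\Delta\|_\infty\le\lambda$ with probability $1-O(n^{-4})$, and then (2.1) applies.

Failures inside the spectral event contribute $O(p^2n^{-4})$ to the risk. Outside it, use Cauchy–Schwarz. Since $\mathbb E\|\widehat\Sigma\|^q\le C^q$ for $q\le n$, we have $\mathbb E\|B\|_F^4\le n^{O(1)}$. That contribution is exponentially small. □

#### A.2.5 Proof of Proposition 3.1

Put $c_0=10^{-4}$. In both cases below, $\Sigma_d$ has unit diagonal, unspecified entries are zero, and $\Sigma_c=F\Sigma_dF$. By (A.10), with probability at least $1-1/p$, both groups satisfy $\|\widehat\Sigma-\Sigma\|_\infty\le\min(v/2,c_0/8)$. We work on this event.

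Suppose first that $\max(v,\lambda)>c_0$. Take $(\Sigma_d)_{01}=c_0/8$. If $v>c_0$, then $B_{01}=0$. Otherwise $|B_{01}|<c_0<\lambda$. In both cases $\widehat\Delta_{01}=0$, whereas $|\Delta_{01}|\ge c_0/4$.

Now suppose that $v,\lambda\le c_0$. Take a set $U$ of $\lfloor(32v)^{-2}\rfloor\le p-3$ variables other than $0,1,2$. Set
$$(\Sigma_d)_{01}=\tfrac18,\qquad(\Sigma_d)_{1j}=(\Sigma_d)_{2j}=4v,\qquad(\Sigma_d)_{0j}=v/2\qquad(j\in U).$$
Then $\|\Sigma_d-I\|\le1/3$. Variable 0 equals one eighth of variable 1 plus independent noise. So only the edge $\{0,1\}$ changes.

Thresholding removes every entry $(0,j)$ with $j\in U$. The off-diagonal part of $T_v(\widehat\Sigma_d)$ is nonnegative, has norm at most $1/3$, and is supported on the bipartite graph $0-1-U-2$. Its diagonal lies in $[0.99,1.01]$.

Expand the inverse around the diagonal. Every walk from 0 to 2 has odd length, so all terms have the same sign. The walks of length three give
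$$[T_v(\widehat\Sigma_d)^{-1}]_{02}\le-1.01^{-4}\cdot0.12\cdot(2.5v)^2|U|\le-3c_0.$$
In group $c$ the same entry is at least $3c_0$. Hence $|\widehat\Delta_{02}|\ge5c_0$, while $\Delta_{02}=0$. □

## References

1. B. Wang, A. Sekhon, Y. Qi. Fast and scalable learning of sparse changes in high-dimensional Gaussian graphical model structure. arXiv:1710.11223, 2017.
2. E. Yang, A. Lozano, P. Ravikumar. Elementary estimators for graphical models. *NIPS*, 2014.
3. E. Yang, A. Lozano, P. Ravikumar. Elementary estimators for high-dimensional linear regression. *ICML*, 2014.
4. S. D. Zhao, T. T. Cai, H. Li. Direct estimation of differential networks. *Biometrika*, 2014.
5. H. Yuan, R. Xi, C. Chen, M. Deng. Differential network analysis via lasso penalized D-trace loss. *Biometrika*, 2017.
6. S. Liu, T. Suzuki, R. Relator, J. Sese, M. Sugiyama, K. Fukumizu. Support consistency of direct sparse-change learning in Markov networks. arXiv:1407.0581.
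7. T. T. Cai, L. Zhang. A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. arXiv:1912.02872.
8. A. Gangrade, B. Nazer, V. Saligrama. Lower bounds for two-sample structural change detection in Ising and Gaussian models. arXiv:1710.10366.
9. Y. Zhang, M. J. Wainwright, M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. arXiv:1503.03188.
10. X. Wang, C. Leng, D. B. Dunson. On the consistency theory of high dimensional variable screening. arXiv:1502.06895.
11. S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell, 2018.
12. D. Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862.
13. T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.
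14. F. Koehler, E. Mossel. Reconstruction on trees and low-degree polynomials. *NeurIPS*, 2022.
15. H. Jia, A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
16. S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
17. M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
18. N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
19. A. J. Rothman, E. Levina, J. Zhu. Generalized thresholding of large covariance matrices. *JASA*, 2009.
20. P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*, 2014.
21. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
22. R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
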